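\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\title{Multirate methods and the complexity of regularized empirical risk minimization for arbitrary smoothness constants and confidence levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ convex losses, the $i$th being $L_i$-smooth, plus a convex regularizer. Let $\Lambda_k=(\sum_i(L_i/n)^{1/k})^k$ and $Q=D^2/\varepsilon$, where $D$ bounds the initial distance to a solution. For every $(L_1,\dots,L_n)$ and every $\delta\in[0,1/4]$, the number of oracle calls needed to reach accuracy $\varepsilon$ with probability $1-\delta$ is
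\[
n+\sqrt{\Lambda_2Q}+\min\bigl\{(\Lambda_3Q\log(1/\delta))^{1/3},\ \sqrt{\Lambda_3Q}\bigr\},
\]
up to a factor $O(\log^3 2n)$. The lower bound holds for all randomized algorithms and loses only an absolute constant. For $\delta=0$ the bounds match up to absolute constants, so the deterministic complexity is $\Theta(n+\sqrt{\Lambda_3Q})$. We give analogous results for strongly convex regularizers. Our two methods reach the required accuracy on every run and return the result of a proximal step.
\end{abstract}

\section{Introduction}
This paper is about the regularized empirical risk minimization problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}\ P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with convex $L_i$-smooth losses $f_i$ and a $\mu$-strongly convex regularizer $R$, where $\mu\ge0$.

Murata and Suzuki \cite{MS} proposed the SVRDA method for (\ref{problem}). Their main theorem is a contraction in expectation over one stage. With $\bar L=\frac1n\sum_iL_i$, it yields the complexities $O((n+\bar L/\mu)\log\frac1\varepsilon)$ for $\mu>0$ and $O(n\log\frac1\varepsilon+\bar L/\varepsilon)$ for $\mu=0$. The output is produced by a proximal mapping, which favors sparsity.

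These rates have since been improved in two ways. Acceleration replaces $\bar L/\mu$ by $\sqrt{n\bar L/\mu}$ \cite{Katyusha,VRADA}. A finer use of the individual constants replaces this in turn by $\sum_i\sqrt{L_i/(n\mu)}$ \cite{JST,WZ}. Both guarantees hold in expectation. Converting them into guarantees with failure probability $\delta$ has a cost linear in $\log(1/\delta)$. Full-gradient acceleration never fails, but it queries all losses equally often, however unequal their constants are.

We determine how the complexity depends jointly on $(L_1,\dots,L_n)$ and $\delta$. We introduce a checked multirate variance reduction (CMVR) method and a deterministic multirate gradient (DMG) method. The main features of the results are as follows.
\begin{itemize}
\item \emph{Sure contraction.} CMVR satisfies a stage inequality of the type proved in \cite{MS} on every run, with an accelerated stage length. Only its cost is random.
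\item \emph{A cube-root law for the smoothness constants.} The price of confidence is governed by $\sum_iL_i^{1/3}$. The same sum determines the deterministic complexity.
\item \emph{Optimality.} Our lower bound holds for each individual vector $(L_1,\dots,L_n)$ and each $\delta$. It makes no span assumption and allows arbitrary query points.
\end{itemize}

\section{Assumptions and notation}
We work in the setting of \cite{MS}. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{assump}\label{a1}
The loss $f_i$ is convex and has an $L_i$-Lipschitz gradient. The constants are known and ordered so that $L_1\ge\dots\ge L_n>0$.
\end{assump}
\begin{assump}
The regularizer $R:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, with $0\le\mu\le\bar L$, and its proximal mapping is available.
\end{assump}
\begin{assump}\label{a3}
Some minimizer $x_*$ lies within distance $D$ of the starting point $x^0$.
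\end{assump}

Put $P_*=P(x_*)$, $h_i=f_i/n$ and $\ell_i=L_i/n$, so that $F=\sum_ih_i$. For a convex $\ell$-smooth function $h$ we have \cite{Nesterov}
\begin{equation}\label{smooth}
\tfrac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2\le h(x)-h(y)-\ip{\nabla h(y)}{x-y}\le\tfrac\ell2\|x-y\|^2 .
\end{equation}
Write $x^+=\mathrm{prox}_{R/\bar L}(x-\nabla F(x)/\bar L)$. By (\ref{smooth}), $P(x^+)\le P(u)+\frac{\bar L}2\|u-x\|^2$ for all $u$. In particular $P(x^+)\le P(x)$.

Define
\[
\Lambda_2=\Bigl(\sum_i\ell_i^{1/2}\Bigr)^2,\qquad \Lambda_3=\Bigl(\sum_i\ell_i^{1/3}\Bigr)^3,\qquad J=\lfloor\log_2n\rfloor+1 .
\]
Then $\bar L\le\Lambda_2\le n\bar L$ and $\Lambda_2\le\Lambda_3\le n\Lambda_2$. To treat both kinds of regularizer together, set
\[
S=1,\quad Q=\frac{D^2}\varepsilon\quad(\mu=0),\qquad\qquad S=\log\frac{\mu D^2}\varepsilon,\quad Q=\frac{S^2}\mu\quad(\mu>0).
\]
For a small absolute constant $c_0$, we assume $2\varepsilon\le c_0\bar LD^2$ if $\mu=0$ and $\varepsilon\le c_0\mu D^2$ if $\mu>0$.

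An oracle call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $\mathcal N(\varepsilon,\delta)$ be the least $T$ for which some randomized algorithm has the following property. In every dimension and on every instance with the given $(L_i),\mu,D$, with probability at least $1-\delta$ it makes at most $T$ calls and returns a point $x$ with $P(x)-P_*\le\varepsilon$. With the convention $\log(1/0)=\infty$, put
\[
\Gamma=\sqrt{\Lambda_2Q}+\min\Bigl\{\bigl(\Lambda_3Q\log\tfrac1\delta\bigr)^{1/3},\ \sqrt{\Lambda_3Q}\Bigr\}.
\]

\section{Related work and our contribution}
In terms of $\bar L$, the best known bound for $\mu=0$ is $O(n\log\log n+\sqrt{n\bar LQ})$, obtained for equal constants in \cite{VRADA,RECAPP}. Also for equal constants, Woodworth and Srebro \cite{WS} proved the lower bounds $\Omega(n+\sqrt{n\bar LQ})$ for randomized methods and $\Omega(n\sqrt{\bar LQ})$ for deterministic ones.

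The closest results for unequal constants are those of Jin, Sidford and Tian \cite{JST} and of Wang and Zhang \cite{WZ}. They obtain $\widetilde O(n+\sqrt{\Lambda_2Q})$ in expectation, directly for $\mu>0$ and through the reduction of \cite{AH} for $\mu=0$. Wang and Zhang also give a lower bound that matches up to a logarithm.

Confidence can be added through Markov's inequality, repetition or the boosting method of \cite{DDXZ}. High-probability bounds for the nonaccelerated methods SAG and SAGA appear in \cite{ZHM}.

Our main result is that, for all $(L_i)$ and all $\delta\in[0,1/4]$,
\begin{equation}\label{summary}
c\,(n+\Gamma)\le\mathcal N(\varepsilon,\delta)\le CJ^3(nS+\Gamma).
\end{equation}
The factor $J^3$ can be removed when $\log(1/\delta)\ge\sqrt{\Lambda_3Q}$, and in particular when $\delta=0$. For $\mu>0$, the term $nS$ is at most $\Gamma$ whenever $\Lambda_2\ge n^2\mu$. Table \ref{table} compares the bounds.

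\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Method&Order of the number of calls&Guarantee\\\hline
SVRDA \cite{MS}&$n\log(\bar LQ)+\bar LQ$&in expectation\\
Full-gradient acceleration \cite{BT}&$n\sqrt{\bar LQ}$&deterministic\\
VRADA \cite{VRADA}&$n\log\log n+\sqrt{n\bar LQ}$&in expectation\\
\cite{JST,WZ} with repetition&$(n+\sqrt{\Lambda_2Q})\log\frac1\delta$, up to logarithms&probability $1-\delta$\\\hline
\textbf{CMVR}&$J^3\bigl(n+\sqrt{\Lambda_2Q}+(\Lambda_3Q\log\frac1\delta)^{1/3}\bigr)$&probability $1-\delta$\\
\textbf{DMG}&$n+\sqrt{\Lambda_3Q}$&deterministic\\
\textbf{Lower bound}&$n+\Gamma$&probability $1-\delta$\\\hline
\end{tabular}
\caption{Complexities for a non-strongly convex regularizer.}\label{table}
\end{table}

The gains can be polynomial. Take $L_i\propto i^{-5/2}$, $\bar L=1$, $\mu=0$, $Q=n^2$ and $\delta=e^{-\sqrt n}$. Then $\Lambda_2\asymp1$ and $\Lambda_3\asymp\sqrt n$. CMVR needs $\widetilde O(n)$ calls, whereas repeating the methods of \cite{JST,WZ} takes $\widetilde O(n^{3/2})$. The deterministic optimum is $\Theta(n^{5/4})$, whereas full-gradient acceleration takes $O(n^2)$. For constant $\delta$ we do not improve on the known upper bounds, which we recover only up to logarithmic factors.

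Several ingredients come from earlier work. The gradient estimator is a variant of SVRG \cite{SVRG}. The coupling with an anchor, and the use of the Bregman distance to that anchor to pay for variance, come from \cite{Katyusha,MiG,VRADA,RECAPP}. Checking a step afterwards and correcting its center is in the spirit of \cite{MoSv}. Running different terms at different rates is the idea of gradient sliding \cite{LO}, which has been extended to several terms and time scales \cite{KB,ZJ}; DMG is a method of this type.

For the lower bound we use the random rotations, flattened quadratics and independent chains of \cite{WS}, and Moser's logarithmic test function \cite{Moser}. Placing the links of a chain in random components is also an established device; see, for example, \cite{RFGS}. What we add is the nested checking scheme of Section \ref{cmvr} and a hard instance in which all smoothness scales act on a single chain (Lemma \ref{poincare}).

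\section{Algorithm description}
\subsection{The CMVR method}\label{cmvr}
Set $h_i=0$ for $i>n$. For $0\le j<J$, \emph{level} $j$ consists of the indices $G_j=\{2^j,\dots,2^{j+1}-1\}$. Each $h_i$ in this level is $\ell_{2^j}$-smooth. The level has the sum $H_j=\sum_{i\in G_j}h_i$ and a \emph{center} $z_j$.

A stage receives a point $x_0$, the centers, an accuracy parameter $\eta>0$ and a confidence parameter $\tau\in(0,n]$. Its length $T$ is the least positive multiple of $2^{J-1}$ such that
\begin{equation}\label{length}
T^2\ge C_*J^3\,(J\Lambda_2+\Lambda_3/\tau)/\eta,
\end{equation}
where $C_*$ is a large absolute constant. Put
\[
\gamma=\frac{4\eta T}J,\qquad\gamma'=\frac\gamma{15J^2},\qquad b_j=\Bigl\lceil\frac{2^j}\tau\Bigr\rceil+5J,\qquad A_t=T+t .
\]
The stage produces points $u_1,\dots,u_T$ and $x_t=(Tx_0+u_1+\dots+u_t)/A_t$. It calls $\textsc{Block}(J-1,s)$ for $s=0,2^{J-1},\dots,T-2^{J-1}$. It then returns $x_T^+$ and the current centers.

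\medskip\noindent
$\textsc{Block}(j,s)$. Write $N=2^j$, $B=\{s+1,\dots,s+N\}$ and $y_j(u)=(A_sx_s+Nu)/A_{s+N}$.
\begin{enumerate}
\item Mark the $\min\{b_j,N\}$ indices $i\in G_j$ with the largest $\|\nabla h_i(y_j(z_j))-\nabla h_i(x_s)\|$, breaking ties by index. Set $c_i=\nabla h_i(y_j(z_j))$ for marked $i$, and $c_i=\nabla h_i(x_s)$ for the others.
\item If $j=0$, call $\textsc{Step}(s+1)$. Otherwise call $\textsc{Block}(j-1,s)$ and then $\textsc{Block}(j-1,s+N/2)$.
\item For each $i\in G_j$ independently, draw $t(i)$ uniformly from $B$. With the quantities defined in \textsc{Step}, form
\[
\underline H(v)=\sum_{i\in G_j}\bigl[h_i(y_{j,t(i)})+\ip{\nabla h_i(y_{j,t(i)})}{v-y_{j,t(i)}}\bigr],\qquad\Xi=\sum_{t\in B}g_{j,t}-N\nabla\underline H .
\]
\item Compute
\begin{align*}
\mathrm{err}_B&=A_{s+N}H_j(x_{s+N})-A_sH_j(x_s)-N\underline H(z_j)-\sum_{t\in B}\ip{g_{j,t}}{u_t-z_j}+\frac2\gamma\|\Xi\|^2,\\
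E_B&=\max_{t\in B}\|u_t-z_j\|^2+\sum_{t\in B}\|u_t-w_{j,t}\|^2 .
\end{align*}
If $\mathrm{err}_B\le\gamma'E_B$, set $z_j\leftarrow\frac1N\sum_{t\in B}u_t+\Xi/\gamma$ and return. Otherwise \emph{reject} the attempt: restore all variables to their values on entry and start again with fresh randomness.
\end{enumerate}
$\textsc{Step}(t)$. For each level $k$, let $w_{k,t}=z_k$ if $t$ is the first step of the current level-$k$ block, and $w_{k,t}=u_{t-1}$ otherwise. Put $y_{k,t}=y_k(w_{k,t})$, draw $i$ uniformly from $G_k$, and set
\[
g_{k,t}=2^k\bigl(\nabla h_i(y_{k,t})-c_i\bigr)+\sum_{i'\in G_k}c_{i'} .
\]
Then take the proximal step
\begin{equation}\label{step}
u_t=\argmin_u\Bigl\{R(u)+\sum_{k=0}^{J-1}\Bigl[\ip{g_{k,t}}u+\frac\gamma{2^{k+1}}\|u-z_k\|^2\Bigr]\Bigr\}.
\end{equation}

The affine function $\underline H$ contains exactly one tangent of each component of the level. Hence $\underline H\le H_j$ whatever is drawn, and this is the source of the sure guarantee.

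The complete method starts from $\widetilde x_0=(x^0)^+$, with all centers at $x^0$. Stage $s$ maps $\widetilde x_{s-1}$ to $\widetilde x_s$. While $2^{-s}\bar L\ge\mu/8$, it uses $\eta_s=2^{-s}\bar L$ and inherits the centers. Afterwards it uses $\eta_s=\mu/8$ and first resets all centers to $\widetilde x_{s-1}$.

\subsection{The DMG method}
A stage receives a point $x_0$ and budgets $m_1,\dots,m_n$, each a power of two. Put
\[
T=\max_im_i,\qquad N_i=T/m_i,\qquad\gamma_i=4\ell_iN_i^2,\qquad a_t=2t-1,\qquad z_i=x_0 .
\]
For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item For each $i$ such that $N_i$ divides $s=t-1$, set $\alpha_i=(s+N_i)^2-s^2$ and $y_i=(s^2x_s+\alpha_iz_i)/(s+N_i)^2$, and compute $\nabla h_i(y_i)$.
\item Set
\[
u_t=\argmin_u\Bigl\{R(u)+\sum_i\Bigl[\ip{\nabla h_i(y_i)}u+\frac{\gamma_i}{2\alpha_i}\|u-z_i\|^2\Bigr]\Bigr\},\qquad x_t=\frac1{t^2}\sum_{r\le t}a_ru_r .
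\]
\item For each $i$ such that $N_i$ divides $t$, set $z_i\leftarrow\alpha_i^{-1}\sum_{t-N_i<r\le t}a_ru_r$.
\end{enumerate}
The stage returns $x_T^+$. It uses $n+\sum_im_i$ gradients and no function values.

\section{Convergence analysis}
Assumptions \ref{a1}--\ref{a3} are in force throughout.

\subsection{Convergence analysis of CMVR}
\begin{thm}\label{main1}
Consider one stage of CMVR. Let $Z$ and $Z'$ be the values of $\frac1J\sum_j\|z_j-x_*\|^2$ at its start and at its end. The stage terminates almost surely, and whenever it terminates,
\begin{equation}\label{contraction}
P(x_T^+)-P_*+\eta Z'\le\tfrac12\bigl(P(x_0)-P_*\bigr)+\eta Z .
\end{equation}
Moreover, consider consecutive stages with a common $\tau$ and prescribed lengths $T_s$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ they make at most $CJ\bigl(\sum_sT_s+\tau\log\frac1\delta\bigr)$ calls in total.
\end{thm}
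\begin{rem}
For $\mu=0$, the main theorem of \cite{MS} has the form (\ref{contraction}) in expectation, for a stage costing $O(n+\bar L/\eta)$. With $\tau=n$, Theorem \ref{main1} gives the inequality surely, at expected cost $O(Jn+J^3\sqrt{\Lambda_2/\eta})$.
\end{rem}
Appendix \ref{appA} contains the proof. Iterating (\ref{contraction}) gives the complexity.

\begin{cor}[for both kinds of regularizer]\label{cor1}
Let $\delta\in(0,1)$ and
\[
\tau=\min\bigl\{n,\ J(\Lambda_3Q)^{1/3}\log^{-2/3}(1/\delta)\bigr\}.
\]
After a prescribed number of stages, the output of CMVR surely has gap at most $\varepsilon$. With probability at least $1-\delta$, the number of calls is
\[
O\Bigl(Jn(J+S)+J^3\sqrt{\Lambda_2Q}+J^2\bigl(\Lambda_3Q\log\tfrac1\delta\bigr)^{1/3}\Bigr).
\]
\end{cor}
Thus confidence costs nothing, up to logarithmic factors, as long as $\log(1/\delta)\le\Lambda_2^{3/2}\sqrt Q/\Lambda_3$.
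\begin{proof}
The initial gap is at most $\bar LD^2/2$. Put $\eta_0=\bar L$, and let $Z_s$ be the value of $Z$ after stage $s$. While $\eta_s=\eta_{s-1}/2$, inequality (\ref{contraction}) halves $P(\widetilde x_s)-P_*+\eta_sZ_s$ at each stage. The gap is therefore at most $\frac32\,2^{-s}\bar LD^2$. If $\mu=0$, stop when this is at most $\varepsilon$.

If $\mu>0$, this first phase ends with gap at most $\mu D^2/2$. In each later stage $Z\le2(P(x_0)-P_*)/\mu$, so the gap is multiplied by at most $3/4$. Hence $O(S)$ further stages suffice.

In both cases there are $O(S+\log(2\bar LQ))$ stages, and $\sum_s\eta_s^{-1/2}=O(\sqrt Q)$. Also $n\log(\bar LQ)\le2n\log n+2\sqrt{\bar LQ}$ and $\bar L\le\Lambda_2$. By (\ref{length}),
\[
\sum_sT_s=O\bigl(n(J+S)+J^2\sqrt{\Lambda_2Q}+J^{3/2}\sqrt{\Lambda_3Q/\tau}\bigr).
\]
Substitute this and the value of $\tau$ into Theorem \ref{main1}. When $\tau=n$, use $\Lambda_3\le n\Lambda_2$.
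\end{proof}

\subsection{Convergence analysis of DMG}
\begin{thm}\label{main2}
One stage of DMG satisfies
\[
P(x_T^+)-P_*\le2\|x_0-x_*\|^2\sum_i\frac{\ell_i}{m_i^2}.
\]
\end{thm}
Appendix \ref{appB} contains the proof.

\begin{cor}[for both kinds of regularizer]\label{cor2}
DMG, restarted if $\mu>0$, reaches gap $\varepsilon$ with $O(nS+\sqrt{\Lambda_3Q})$ gradients.
\end{cor}
Since $\bar L\le\Lambda_3\le n^2\bar L$, the leading term is never worse than that of full-gradient acceleration, and it can be smaller by a factor of order $n$.
\begin{proof}
Given $\eta>0$, let $m_i\in\{1,2,4,\dots\}$ be minimal with $m_i\ge\sqrt{2/\eta}\,\Lambda_3^{1/6}\ell_i^{1/3}$. Then the gap is at most $\eta\|x_0-x_*\|^2$, and $\sum_im_i\le n+3\sqrt{\Lambda_3/\eta}$. For $\mu=0$, run one stage with $\eta=\varepsilon/D^2$. For $\mu>0$, take $\eta=\mu/8$. By strong convexity each stage then halves the distance to $x_*$, so $O(S)$ stages suffice.
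\end{proof}

\subsection{Optimality}
\begin{thm}\label{main3}
For every $(L_1,\dots,L_n)$ and every $\delta\in[0,1/4]$, we have $\mathcal N(\varepsilon,\delta)\ge c(n+\Gamma)$. This holds already for $R=\frac\mu2\|\cdot\|^2$.
\end{thm}
Appendix \ref{appC} contains the proof. Together with Corollaries \ref{cor1} and \ref{cor2}, the theorem gives (\ref{summary}). In particular, for $\mu=0$ the deterministic complexity is
\[
\Theta\biggl(n+\Bigl(\sum_iL_i^{1/3}\Bigr)^{3/2}\frac D{\sqrt{n\varepsilon}}\biggr).
\]

\section{Conclusion and future work}
Two functions of the smoothness constants control problem (\ref{problem}). The quantity $\Lambda_2$ governs the cost of success with constant probability. The quantity $\Lambda_3$ governs the cost of higher confidence and of certainty.

We have not closed the factor $J^3$ in the randomized upper bound. For $\mu>0$ and well-conditioned problems, there is also a gap between the additive terms $n$ and $nS$. The lower bound uses a large dimension. We have not optimized the constants or tested the methods numerically.

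\appendix
\section{Proof of Theorem \ref{main1}}\label{appA}
We show that passed tests imply the contraction, that tests rarely fail, and that failures waste little work.

\begin{lem}\label{sure}
Every completed stage satisfies (\ref{contraction}).
\end{lem}
\begin{proof}
We consider only the retained steps and blocks. Let $B$ be a block of level $j$ and length $N$, with old center $z$ and new center $z'$. Put
\[
\bar u_B=\frac1N\sum_{t\in B}u_t,\qquad D_B=\frac1N\sum_{t\in B}\|u_t-z\|^2 .
\]
Since $\underline H(x_*)\le H_j(x_*)$, the definition of $\mathrm{err}_B$ gives
\[
A_{s+N}H_j(x_{s+N})-A_sH_j(x_s)-NH_j(x_*)\le\mathrm{err}_B-\frac2\gamma\|\Xi\|^2+\sum_{t\in B}\ip{g_{j,t}}{u_t-x_*}+\ip\Xi{x_*-z}.
\]
The optimality condition for (\ref{step}) gives
\[
R(u_t)-R(x_*)+\sum_k\ip{g_{k,t}}{u_t-x_*}\le\sum_k\frac\gamma{2^k}\bigl[\ip{u_t-z_k}{x_*-z_k}-\|u_t-z_k\|^2\bigr].
\]
Sum these over all blocks of all levels and over all steps, and use $2TR(x_T)\le TR(x_0)+\sum_tR(u_t)$. Because $z'-z=\bar u_B-z+\Xi/\gamma$, we obtain
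\begin{equation}\label{summed}
2TP(x_T)-TP(x_0)-TP_*\le\sum_B\Bigl[\mathrm{err}_B-\frac2\gamma\|\Xi\|^2-\gamma D_B+\gamma\ip{z'-z}{x_*-z}\Bigr].
\end{equation}
Now $2\ip{z'-z}{x_*-z}=\|z-x_*\|^2-\|z'-x_*\|^2+\|z'-z\|^2$, and $\|z'-z\|^2\le\frac43D_B+4\|\Xi\|^2/\gamma^2$. As all retained tests were passed, the right side of (\ref{summed}) is at most
\[
\frac{\gamma J}2(Z-Z')+\sum_B\Bigl[\gamma'E_B-\frac\gamma3D_B\Bigr].
\]

It remains to prove $\sum_BE_B\le5J^2\sum_BD_B$. We use the dyadic argument of Rademacher and Menshov. Let $\mathcal D_B$ be the sum of $D_{B'}$ over all blocks $B'\subseteq B$. For $t\in B$, consider the nested blocks $\{t\}=B_0\subset\dots\subset B_j=B$. The means of the two halves of $B_k$ deviate oppositely from $\bar u_{B_k}$, so $\|\bar u_{B_{k-1}}-\bar u_{B_k}\|^2\le D_{B_k}$. Also $\|\bar u_B-z\|^2\le D_B$. The Cauchy--Schwarz inequality yields $\|u_t-z\|^2\le2J\mathcal D_B$.

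At level $0$ we have $\Xi=0$, so its center after step $t$ is $u_t$. Hence $\|u_t-u_{t-1}\|^2=D_{\{t\}}$ for $t\ge2$, and $E_B\le(4J+1)\mathcal D_B$. Each block lies in at most $J$ blocks, which proves the claim. Finally divide (\ref{summed}) by $2T$ and use $P(x_T^+)\le P(x_T)$.
\end{proof}

We use the following consequence of Pinelis' inequality \cite[Theorem 3.4]{Pinelis}. Suppose that a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has conditional second moments of increments summing to at most $v$. Then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$. We need a version in which the scale is random.

\begin{lem}\label{mart}
Let $X_1,\dots,X_N$ be martingale differences in a Hilbert space, with predictable bounds $M_t\ge\|X_t\|$ and conditional second moments $v_t$. For $b\ge1$, put
\[
K_t=\max\Bigl\{M_1,\dots,M_t,\ \sqrt{(v_1+\dots+v_t)/b}\Bigr\}.
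\]
Then $\|\sum_tX_t\|\le8bK_N$ with probability at least $1-2Ne^{-b}$.
\end{lem}
\begin{proof}
Fix $s$ and condition on the past before $s$. Apply Pinelis' inequality to the increments $X_t\mathbf 1\{K_t\le2K_s\}$, $t\ge s$, with $a=2K_s$ and $v=4bK_s^2$. All their partial sums have norm at most $4bK_s$, except with probability $2e^{-b}$. Take a union bound over $s$.

Now split $1,\dots,N$ into runs, starting a new run whenever $K_t$ exceeds twice its value at the start of the current run. The starting values sum to at most $2K_N$.
\end{proof}

An \emph{unchecked run} of \textsc{Block} is a run in which all tests, including those of nested calls, are treated as passed. The next lemma is the main estimate.

\begin{lem}\label{test}
From any entry state, an unchecked run of $\textsc{Block}(j,s)$ has $\mathrm{err}_B>\gamma'E_B$ with probability at most $11\cdot2^je^{-b_j}$.
\end{lem}
\begin{proof}
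Drop the index $j$, and write $A=A_s$, $A'=A_{s+N}$, $x=x_s$, $E=E_B$ and $\lambda=\ell_NN^2/T$. Since $\ell_NN^2\le\Lambda_2$ and $\ell_NN^3\le\Lambda_3$, condition (\ref{length}) implies
\begin{equation}\label{large}
\gamma\ge\gamma'\ge\tfrac2{45}C_*\,b\lambda .
\end{equation}
Constants $C$ in this proof do not depend on $C_*$. Define
\[
r=\max_{t\in B}\|u_t-z\|,\quad e_{i,t}=N\bigl(\nabla h_i(y_t)-\nabla h_i(x)\bigr),\quad V^2=\frac1N\sum_{i,t}\|e_{i,t}\|^2,\quad K=\frac V{\sqrt b}+\lambda r .
\]
We have $\|w_t-z\|\le r\le\sqrt E$ and $w_{s+1}=z$. Hence $\|e_{i,t}-e_{i,s+1}\|\le\lambda r$.

\emph{Noise in the steps.} The error $\xi_t=g_t-\nabla H(y_t)$ is a centered uniform draw from the vectors $N(\nabla h_i(y_t)-c_i)$. For marked $i$, this vector has norm at most $\lambda r$. For unmarked $i$, it equals $e_{i,t}$.

If there is an unmarked index, then there are $b$ marked ones. One of them, say $i'$, satisfies $\|e_{i',t'}\|\le V/\sqrt b$ for some $t'$. For unmarked $i$ the marking rule therefore gives
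\[
\|e_{i,t}\|\le\|e_{i',s+1}\|+\lambda r\le V/\sqrt b+2\lambda r .
\]
Thus, along every run, the predictable bounds on $\|\xi_t\|$ (the maxima over the possible draws) are at most $4K$. The conditional second moments sum to at most $V^2+b\lambda^2r^2\le bK^2$.

Apply Lemma \ref{mart} to $\xi_t$, to $\ip{\xi_t}{w_t-z}$, and to $\xi_t$ placed in its own factor of $(\mathbb R^d)^N$. Except with probability $6Ne^{-b}$,
\begin{equation}\label{n1}
\Bigl\|\sum_t\xi_t\Bigr\|\le CbK,\qquad\Bigl|\sum_t\ip{\xi_t}{w_t-z}\Bigr|\le CbKr,\qquad\Bigl(\sum_t\|\xi_t\|^2\Bigr)^{1/2}\le CbK .
\end{equation}

\emph{Noise in the minorant.} Condition on the whole trajectory. The times $t(i)$ remain independent and uniform. The vectors $X_i=e_{i,t(i)}-\frac1N\sum_te_{i,t}$ are centered, have norm at most $2\lambda r$, and have total second moment at most $V^2$. Moreover $\Xi=\sum_t\xi_t-\sum_iX_i$.

Next put $Y_{i,t}=A'h_i(y_t)+N\ip{\nabla h_i(y_t)}{z-w_t}$. The sum $\sum_iY_{i,t(i)}$ equals $A'\underline H(y(z))$, and its conditional mean is
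\[
\bar Y=\sum_t\Bigl[\frac{A'}NH(y_t)+\ip{\nabla H(y_t)}{z-w_t}\Bigr].
\]
By (\ref{smooth}), $0\le A'h_i(y(z))-Y_{i,t}\le\lambda r^2/2$. Subtracting $\ip{\nabla h_i(x)}\cdot$ from $h_i$ does not change the differences $Y_{i,t}-Y_{i,t'}$. Convexity of the resulting function gives
\[
|Y_{i,t}-Y_{i,t'}|\le3r\bigl(\|e_{i,t}\|+\|e_{i,t'}\|\bigr).
\]
So the variances of the $Y_{i,t(i)}$ sum to at most $18r^2V^2$. Two more applications of Lemma \ref{mart} show that, outside a further event of probability $4Ne^{-b}$,
\begin{equation}\label{n2}
\|\Xi\|\le CbK,\qquad\bar Y-A'\underline H(y(z))\le CbKr .
\end{equation}

\emph{The available slack.} If $\min_t\|e_{i,t}\|\ge2\lambda r$, then $\|e_{i,t(i)}\|^2$ is at least a quarter of its mean. For the other indices it lies in $[0,M]$, where $M=16\lambda^2r^2$. A variable $X\in[0,M]$ satisfies $\E e^{-X/M}\le e^{-\E X/(2M)}$. Hence the sum over those indices is at least half its mean minus $bM$, except with probability $e^{-b}$. By (\ref{smooth}) and $A\ge T$,
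\begin{equation}\label{n3}
A\bigl(H(x)-\underline H(x)\bigr)\ge\frac1{2\lambda}\sum_i\|e_{i,t(i)}\|^2\ge\frac{V^2}{8\lambda}-8b\lambda r^2 .
\end{equation}

\emph{Conclusion.} The point $x_{s+N}$ is the mean of the points $y(u_t)$, and $H$ is convex and $N\ell_N$-smooth. Therefore
\[
A'H(x_{s+N})\le\bar Y+\sum_t\ip{\nabla H(y_t)}{u_t-z}+\frac\lambda2\sum_t\|u_t-w_t\|^2 .
\]
Also $N\underline H(z)=A'\underline H(y(z))-A\underline H(x)$. It follows that
\begin{align*}
\mathrm{err}_B&\le\bar Y-A'\underline H(y(z))-A\bigl(H(x)-\underline H(x)\bigr)-\sum_t\ip{\xi_t}{u_t-z}+\frac{\lambda E}2+\frac2\gamma\|\Xi\|^2\\
&\le C\Bigl(bK\sqrt E+\frac{b^2K^2}\gamma+b\lambda E\Bigr)-\frac{V^2}{8\lambda}.
\end{align*}
In the second line we used (\ref{n1})--(\ref{n3}) and $u_t-z=(u_t-w_t)+(w_t-z)$.

Since $bK\le\sqrt b\,V+b\lambda\sqrt E$, Young's inequality bounds $CbK\sqrt E$ by $V^2/(16\lambda)+Cb\lambda E$. For large $C_*$, (\ref{large}) gives the same bound for $Cb^2K^2/\gamma$. Thus $\mathrm{err}_B\le Cb\lambda E$, and this is at most $\gamma'E$ when $C_*$ is large.
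\end{proof}

Rejections in nested calls bias the draws that an outer block retains. The next lemma controls this bias and the wasted work together. Define the \emph{waste} $W$ of a call as the sum of the lengths of all attempts rejected during it, at any level.

\begin{lem}\label{waste}
From any entry state, a call to \textsc{Block} terminates almost surely, and $\E e^{W/\tau}\le2$.
\end{lem}
\begin{proof}
Let $q=2^{-J-1}$. The choice of $b_j$ ensures $e^{2^j/\tau}\cdot11\cdot2^je^{-b_j}\le q$. Define $\alpha_{-1}=1$ and $\alpha_j=\alpha_{j-1}^2-q$. Then $1-\alpha_j\le2(1-\alpha_{j-1})+q$, so $\alpha_j\ge1/2$ for all $j<J$.

Let $\omega$ be a list of all the draws of an unchecked level-$j$ block, and let $\pi(\omega)$ be its probability. We prove by induction on $j$ that the actual call terminates almost surely and that
\[
\E\bigl[e^{W/\tau}\mathbf 1\{\text{the call retains }\omega\}\bigr]\le\pi(\omega)/\alpha_j .
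\]
Consider a single attempt, up to but excluding its own test. It makes two nested calls, or one step if $j=0$. By induction, its corresponding weighted probability is at most $\pi(\omega)/\alpha_{j-1}^2$.

Given the entry state, the retained list determines the same trajectory as in an unchecked run. By Lemma \ref{test}, the total weight of rejection, including the extra factor $e^{2^j/\tau}$, is therefore at most $q/\alpha_{j-1}^2<1$. Attempts are independent and identically distributed, so the call terminates. Summing the geometric series gives the bound $\pi(\omega)/(\alpha_{j-1}^2-q)$, which completes the induction. Finally sum over $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Lemmas \ref{sure} and \ref{waste} give (\ref{contraction}) and termination.

A step costs $O(J)$ calls. An attempt of length $N$ costs $O(N)$ calls apart from its nested work. Each operation is either retained or discarded by exactly one rejection. A rejection of length $N$ discards $O(JN)$ calls that were not discarded before. The total cost is therefore $O(J(\sum_sT_s+W))$, where $W$ is the total waste.

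There are at most $2\sum_sT_s/n\le2\sum_sT_s/\tau$ top-level calls. Applying Lemma \ref{waste} to each in turn gives $\E e^{W/\tau}\le\exp(2\sum_sT_s/\tau)$. By Markov's inequality, $W\le2\sum_sT_s+\tau\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{appB}
Consider a period $(s,s']$ of component $i$, where $s'=s+N_i$. Let $\underline h_i$ be the tangent of $h_i$ at $y_i$, and let $z_i'$ be the next center. Then $x_{s'}-y_i=\alpha_i(z_i'-z_i)/s'^2$ and $\ell_i\alpha_i^2/s'^2\le\gamma_i$. By (\ref{smooth}) and Jensen's inequality,
\begin{align*}
s'^2h_i(x_{s'})&\le s^2\underline h_i(x_s)+\alpha_i\underline h_i(z_i')+\frac{\gamma_i}2\|z_i'-z_i\|^2\\
&\le s^2h_i(x_s)+\sum_{s<t\le s'}a_t\Bigl[\underline h_i(u_t)+\frac{\gamma_i}{2\alpha_i}\|u_t-z_i\|^2\Bigr].
\end{align*}
Sum over periods and components, and add $T^2R(x_T)\le\sum_ta_tR(u_t)$. The function minimized by $u_t$ is $\sum_i\gamma_i/\alpha_i$-strongly convex, and $\underline h_i(x_*)\le h_i(x_*)$. With $z_i$ and $\alpha_i$ denoting the values used at step $t$, we get
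\[
T^2\bigl(P(x_T)-P_*\bigr)\le\sum_t\sum_i\frac{a_t\gamma_i}{2\alpha_i}\bigl(\|x_*-z_i\|^2-\|x_*-u_t\|^2\bigr).
\]
By Jensen's inequality, one period of component $i$ contributes at most $\frac{\gamma_i}2(\|x_*-z_i\|^2-\|x_*-z_i'\|^2)$. These terms telescope, and $\gamma_i/(2T^2)=2\ell_i/m_i^2$. Since $P(x_T^+)\le P(x_T)$, the theorem follows.\qed

\section{Proof of Theorem \ref{main3}}\label{appC}
Until the last paragraph, let $\mu>0$, $R=\frac\mu2\|\cdot\|^2$ and $x^0=0$. Fix an algorithm that succeeds within $T$ calls with probability at least $1-\delta$. By truncating and padding, we may assume that it makes exactly $T$ calls, to the indices $i_1,\dots,i_T$.

We first reduce the problem to a combinatorial one. Fix a set $V$ of $m$ coordinates, a subset $K_0\subseteq V$, and a list of $M$ nonempty subsets $I\subseteq V$ called \emph{windows}. Let $\Pi_I$ be the orthogonal projection onto the vectors that are supported on $I$ and sum to zero.

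A \emph{design} is a family of weights $c_{i,I}\ge0$ with $\sum_{I\ni t}c_{i,I}\le\ell_i/2$ for all $i$ and $t$. It defines a graph Laplacian and a vector,
\[
\mathcal H=\sum_{i,I}c_{i,I}\Pi_I,\qquad u=\mu(\mathcal H+\mu\,\mathrm{Id})^{-1}\mathbf 1_{K_0}.
\]
By the maximum principle, $0\le u\le1$. If the graph is connected and $K_0$ is nonempty, then $u>0$.

For a $d\times m$ matrix $U$ with orthonormal columns, a small $\zeta>0$ and $\omega=D/(2\sqrt m)$, set
\begin{equation}\label{hard}
h_i(x)=\sum_I\frac{c_{i,I}}2\bigl(\|\Pi_IU^\top x\|-\zeta\|x\|\bigr)_+^2+M\zeta\ell_i\|x\|^2-\frac{\mu\omega}n\ip{U\mathbf 1_{K_0}}x .
\end{equation}
Let $K_0\subseteq K_1\subseteq\cdots$ be sets of \emph{exposed} coordinates, with $K_q$ a function of $i_1,\dots,i_q$. The \emph{simulated} oracle answers call $q$ from (\ref{hard}), omitting the terms with $I\not\subseteq K_q$. A simulated run is \emph{clean} if, for every $q$, each window with $c_{i_q,I}>0$ is contained in $K_q$ or disjoint from $K_{q-1}$.

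\begin{lem}\label{reduce}
Draw the design at random. Suppose that, for all $d$, $U$ and $\zeta$, with probability at least $\pi>\delta$ the simulated run is clean and $\frac1m\sum_{t\notin K_T}u_t^2\ge\beta$. Then $e^{-S}\ge\beta/8$.
\end{lem}
\begin{proof}
We first check that the instance is admissible. For an orthogonal projection $\Pi$, put $\varrho(x)=\|\Pi x\|-\zeta\|x\|$. The function $\frac12\varrho_+^2$ is continuously differentiable. Where $\varrho>0$, write $a=\Pi x/\|\Pi x\|$ and $e=x/\|x\|$. There its Hessian is
\[
(a-\zeta e)(a-\zeta e)^\top+\frac\varrho{\|\Pi x\|}(\Pi-aa^\top)-\frac{\zeta\varrho}{\|x\|}(\mathrm{Id}-ee^\top),
\]
which lies between $-\zeta\,\mathrm{Id}$ and $\Pi+3\zeta\,\mathrm{Id}$. Where $\varrho<0$, the Hessian is zero. A line either lies in the quadric $\{\varrho=0\}$ or meets it at most twice. Since $\sum_Ic_{i,I}\Pi_I\preceq\frac{\ell_i}2\mathrm{Id}$, the function $h_i$ is convex and $\ell_i$-smooth for $\zeta\le1/(7M)$.

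Let $P_0$ be the objective for $\zeta=0$. It is minimized at $\omega Uu$, which has norm at most $D/2$. We have $0\le P(x)-P_0(x)\le M\zeta\bar L\|x\|^2$. Strong convexity then gives
\[
\|x_*-\omega Uu\|^2\le\frac{M\zeta\bar LD^2}{2\mu}.
\]
In particular $\|x_*\|\le D$ for small $\zeta$.

Now draw $U$ uniformly and independently, and condition on the design and on the algorithm's random seed. In the simulated run, any given history of $q-1$ calls, and the next query $x$, depend only on the columns of $U$ in $K_{q-1}$. The remaining columns form a matrix $U'$ that is uniform in the orthogonal complement of those columns. By Markov's inequality,
\[
\Pr\bigl(\|U'^\top x\|>\zeta\|x\|\bigr)\le\frac m{\zeta^2(d-m)}.
\]
The same holds for the output $\hat x$, with $K_T$ in place of $K_{q-1}$. For large $d$, these $T+1$ exceptional events have total probability less than $\pi-\delta$.

Outside these events, every term omitted in a clean run has zero value and zero gradient at its query. The true run then equals the simulated one. So with positive probability the event in the hypothesis occurs, no exceptional event occurs, and the algorithm succeeds. In that case $\|\hat x-x_*\|\le\sqrt{2\varepsilon/\mu}$. Projecting onto the columns outside $K_T$ gives
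\[
\frac{D\sqrt\beta}2\le\sqrt{2\varepsilon/\mu}+\zeta\bigl(D+\sqrt{2\varepsilon/\mu}\bigr)+\sqrt{M\zeta\bar LD^2/(2\mu)} .
\]
Let $\zeta\to0$, and recall that $e^{-S}=\varepsilon/(\mu D^2)$.
\end{proof}

For $x\in\mathbb R^{3k}$, let $\Delta(x)$ be the mean of its first $k$ entries minus the mean of its last $k$ entries.

\begin{lem}\label{moser}
Let $\mathcal H$ be the Laplacian of a connected weighted graph on $\{1,\dots,3k\}$, and let $K_0=\{1,\dots,k\}$. Suppose that $\Delta(x)^2\le(k/\sigma)\,x^\top\mathcal Hx$ for all $x$. Then
\[
\frac1k\sum_{t>2k}u_t^2\ge\frac19\exp\bigl(-4k\sqrt{\mu/\sigma}\bigr).
\]
\end{lem}
\begin{proof}
Put $v_t=\log u_t$. Take the inner product of $\mathcal Hu+\mu u=\mu\mathbf 1_{K_0}$ with the vector $(1/u_t)_t$. Using $(a-b)^2/(ab)\ge(\log a-\log b)^2$ on each edge, we obtain
\[
v^\top\mathcal Hv+\mu\sum_{t\le k}1/u_t\le3k\mu .
\]
By Jensen's inequality, the mean of $v$ over $K_0$ is at least $-\log3$. The hypothesis gives $\Delta(v)\le k\sqrt{3\mu/\sigma}$. Now apply Jensen's inequality to $e^{2v_t}$ over $t>2k$.
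\end{proof}

\begin{lem}\label{easy}
We have $T\ge n/2$ and $\sqrt{\Lambda_2Q}\le160\,T$.
\end{lem}
\begin{proof}
Let one uniformly chosen $h_i$ equal $\pm\mu Dx_1$, with a uniform sign, and let all the others vanish. No point is $\varepsilon$-optimal for both signs. If $T<n/2$, the special index is missed with probability greater than $1/2$. The failure probability then exceeds $1/4$, which proves the first claim.

For the second, put $k_i=\lfloor\sqrt{\ell_iQ}/40\rfloor$ and suppose that $T\le\frac12\sum_ik_i$. Give component $i$ its own path of $3k_i$ coordinates, with its edges as windows of weight $\ell_i/4$. Initially expose the first $k_i$ coordinates of this path. Expose the next one, if any remains, at each call to $i$. Every run is clean.

On path $i$, Lemma \ref{moser} applies with $\sigma=\ell_i/24$, and $4k_i\sqrt{\mu/\sigma}\le S/2$. The paths that receive at most $k_i$ calls contain at least half of all the coordinates. So Lemma \ref{reduce} applies with $\beta=e^{-S/2}/54$. This gives $e^{S/2}\le432$, which is false for small $c_0$. Thus $2T>\sum_ik_i\ge\sqrt{\Lambda_2Q}/40-n$, and the first claim finishes the proof.
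\end{proof}

We now build the main instance. Let $\theta\le1/16$ be a small absolute constant, to be fixed in Lemma \ref{poincare}, and let $\tau\ge1/\theta$ be an integer. Let $n'$ be the number of indices with $\ell_i^{1/3}\ge\Lambda_3^{1/3}/(2n)$. Assume for now that $n'\ge2\tau$, and let $G$ be the largest integer with $\tau2^{G+1}\le n'$.

For $0\le g\le G$, \emph{group} $g$ consists of the $N_g=\tau2^g$ indices in $(\tau2^g,\tau2^{g+1}]$. Put
\[
s_g=\ell_{\tau2^{g+1}},\qquad p_g=2^gs_g^{1/3},\qquad B_g=p_0+\dots+p_g,\qquad m_g=\bigl\lceil\theta N_gB_g/p_g\bigr\rceil,
\]
and $B_{-1}=0$. Since $p_g\le2p_{g-1}$, we have $B_g\le3B_{g-1}$ for $g\ge1$. Since $\tau B_G\le\Lambda_3^{1/3}$ and $T\ge n/2$,
\begin{equation}\label{mg}
\theta\tau B_gs_g^{-1/3}\le m_g\le2\theta\tau B_gs_g^{-1/3}\le4\theta n\le T .
\end{equation}

Take $V=\{1,\dots,3T\}$ and $K_q=\{1,\dots,T+q\}$. The windows of group $g$ are the nonempty sets $((k-1)m_g,(k+1)m_g]\cap V$, $k\in\mathbb Z$. Each coordinate lies in two windows of each group.

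We say that call $q$ occurs \emph{at position} $T+q$. A window of group $g$ is \emph{dead} if more than $N_g/4$ calls to that group occur at positions in it. Otherwise it is \emph{alive}. Every window of group $0$ is alive, because $2m_0\le4\theta\tau\le N_0/4$.

\begin{lem}\label{poincare}
For every sequence $i_1,\dots,i_T$, the Laplacian
\[
\mathcal H=\sum_{g=0}^G\frac{2^gs_g}4\sum_{I\text{ alive in group }g}\Pi_I
\]
belongs to a connected graph and satisfies $\Delta(x)^2\le\dfrac{CT}{\tau^2B_G^3}\,x^\top\mathcal Hx$ for all $x$.
\end{lem}
\begin{proof}
The overlapping windows of group $0$ give connectivity. For the inequality, we write $\Delta$ as a sum of functionals carried by alive windows.

To the window $I$ of group $g$ with index $k$, attach the hat function $\chi_I(t)=(1-|t/m_g-k|)_+$. The hats of one group sum to $1$ on $[0,3T]$. Let $e_g$ be the sum of the hats of its dead windows. It takes values in $[0,1]$ and is $1/m_g$-Lipschitz. Define $w_G=1$ and, for $g\ge1$,
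\[
w_{g-1}=w_g(1+\vartheta_ge_g),\qquad\vartheta_g=\frac{B_g^2}{B_{g-1}^2}-1\le\min\Bigl\{8,\ \frac{18p_g}{B_g}\Bigr\}.
\]

\emph{The weights vary slowly.} By (\ref{mg}) and $\sum_{j>g}p_j/B_j^2\le1/B_g$, the Lipschitz constant of $\log w_g$ is at most
\begin{equation}\label{lip}
\sum_{j>g}\frac{\vartheta_j}{m_j}\le\frac{18s_g^{1/3}}{\theta\tau}\sum_{j>g}\frac{p_j}{B_j^2}\le\frac{36}{m_g}.
\end{equation}

\emph{The weights are bounded in mean square.} Let $\mathcal T_g$ be the set of positions of the calls to group $g$. These sets are disjoint. By (\ref{lip}), $w_g^2$ varies by at most a factor $e^{144}$ over a window of group $g$. A dead window has at most $2m_g$ points, and more than $N_g/4$ of them lie in $\mathcal T_g$. Hence
\begin{align*}
\sum_{t\in V}\bigl(w_{g-1}(t)^2-w_g(t)^2\bigr)&\le10\vartheta_g\sum_{I\text{ dead in group }g}\ \sum_{t\in I}w_g(t)^2\\
&\le C\frac{p_gm_g}{B_gN_g}\sum_{t\in\mathcal T_g}w_g(t)^2\le C_1\theta\sum_{t\in\mathcal T_g}w_0(t)^2,
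\end{align*}
where $C_1$ does not depend on $\theta$. Fix $\theta\le1/(2C_1)$. Summing over $g$ gives $\sum_Vw_0^2\le3T+\frac12\sum_Vw_0^2$. Therefore
\begin{equation}\label{ms}
\sum_{t\in V}w_g(t)^2\le\sum_{t\in V}w_0(t)^2\le6T\qquad\text{for every }g .
\end{equation}

\emph{The decomposition.} Put $\psi(t)=\min\{t,T,3T-t\}/T$, so that $\Delta(x)=\sum_{t\in V}(\psi(t)-\psi(t-1))x_t$. For an alive window $I$ of group $g$, define
\[
\phi_I=(B_g^2-B_{g-1}^2)\,\psi\,\chi_I\,w_g,\qquad v_I(t)=\phi_I(t)-\phi_I(t-1).
\]
For $g\ge1$, the recursion for $w_g$ says that
\[
(B_g^2-B_{g-1}^2)(1-e_g)w_g=B_g^2w_g-B_{g-1}^2w_{g-1}.
\]
As $e_0=0$, telescoping gives $\sum_{I\text{ alive}}\phi_I=B_G^2\psi$. Each $v_I$ is supported on $I$ and sums to zero. Consequently
\[
B_G^2\,\Delta(x)=\sum_{I\text{ alive}}\ip{v_I}{\Pi_Ix}.
\]
By (\ref{lip}) and $m_g\le T$, we have $|v_I(t)|\le Cp_gB_gw_g(t)/m_g$. Using (\ref{mg}) and (\ref{ms}),
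\[
\sum_g\ \sum_{I\text{ alive in group }g}\frac{4\|v_I\|^2}{2^gs_g}\le CT\sum_g\frac{p_g^2B_g^2}{m_g^2\,2^gs_g}\le\frac{CT}{\tau^2}\sum_gp_g=\frac{CTB_G}{\tau^2}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{guess}
There is an absolute constant $C_2$ such that $e^{-C_2T/\tau}>\delta$ implies $(\tau B_G)^3Q\le C\tau T^2$.
\end{lem}
\begin{proof}
Choose a status for each window independently. With probability $1/2$, the window has no owners. Otherwise, if it belongs to group $g$, its owners are a uniformly random set of $2^g$ members of that group. Set $c_{i,I}=s_g/4$ for the owners and $c_{i,I}=0$ for all other indices. This is a design.

Call a window \emph{correct} in the simulated run in either of two cases:
\begin{itemize}
\item it is dead and has no owners;
\item it is alive and has owners, none of which is called at a position in the window.
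\end{itemize}
Suppose that all windows are correct. Then $\mathcal H$ is the Laplacian of Lemma \ref{poincare}. The run is also clean, since a window owned by $i_q$ is an interval that avoids $T+q$.

Fix $U$ and the algorithm's seed, and reveal the statuses in order of the right endpoints of the windows. The indices called at positions in $I$ depend only on windows with strictly smaller right endpoints. They are therefore known before the status of $I$ is revealed.

A dead window is correct with conditional probability $1/2$. An alive window containing $a\le N_g/4$ calls to its group is correct with conditional probability at least
\[
\frac12\prod_{k=0}^{a-1}\Bigl(1-\frac{2^g}{N_g-k}\Bigr)\ge\frac12\Bigl(1-\frac4{3\tau}\Bigr)^a\ge\frac12e^{-3a/\tau}.
\]
The numbers $a$ sum to at most $2T$. Since $\theta\tau2^g\le m_g\le T$, there are at most $\sum_g5T/m_g\le10T/(\theta\tau)$ windows. So all windows are correct with probability at least $e^{-C_2T/\tau}$.

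Lemmas \ref{reduce}, \ref{moser} and \ref{poincare} now give
\[
e^{-S}\ge\tfrac1{216}\exp\bigl(-4T\sqrt{\mu/\sigma}\bigr),\qquad\sigma=c\tau^2B_G^3 .
\]
For small $c_0$ this forces $4T\sqrt{\mu/\sigma}\ge S/2$, that is, $\sigma Q\le64T^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Choose $\tau=\lceil1/\theta\rceil+\lceil C_2T/\log(1/\delta)\rceil$, so that $e^{-C_2T/\tau}>\delta$.

The indices beyond $n'$ contribute at most half of $\sum_i\ell_i^{1/3}$. The indices in $(2\tau,n']$ contribute at most $2\tau B_G$. If $n'<2\tau$ there are no such indices, and we read $B_G=0$. By H\"older's inequality, the first $2\tau$ indices contribute at most $(2\tau\Lambda_2)^{1/3}$. Hence, by Lemmas \ref{easy} and \ref{guess},
\[
\Lambda_3Q\le C\bigl(\tau\Lambda_2Q+(\tau B_G)^3Q\bigr)\le C\tau T^2\le C\Bigl(T^2+\frac{T^3}{\log(1/\delta)}\Bigr).
\]
It follows that
\[
T\ge c\min\Bigl\{\sqrt{\Lambda_3Q},\ \bigl(\Lambda_3Q\log\tfrac1\delta\bigr)^{1/3}\Bigr\}.
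\]
Together with Lemma \ref{easy}, this proves the theorem for $\mu>0$.

For $\mu=0$, put $\nu=\varepsilon/(c_0D^2)\le\bar L/2$. Take the instances above with constants $L_i/2$ and regularizer $\frac\nu2\|x\|^2$. Add $\frac{L_i\nu}{2\bar L}\|x\|^2$ to $f_i$, and set $R=0$. The objective is unchanged, the new $f_i$ is $L_i$-smooth, and each oracle simulates the other. The bound just proved applies with $\nu^{-1}\log^2(1/c_0)\ge cD^2/\varepsilon$ in place of $Q$.
\end{proof}
\end{document}
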